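# The Sparse Support Vector Machine Smooths Itself: Implicit Convolution and All-or-Nothing Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution smoothing of the hinge loss is usually treated as a computational device that costs a small bias. This paper asks what the $\ell_1$-penalized support vector machine (SVM) does when it is left unsmoothed and noise variables greatly outnumber the observations. We determine the limit of its entire solution path. Below an explicit penalty level, the noise variables convolve the hinge loss with a uniform kernel, and the SVM selects one false variable for each observation in the kernel window. When the classes are sufficiently imbalanced, the path jumps from the empty model to a model whose size is proportional to the sample size, so it contains no nontrivial sparse model. Explicit convolution removes this failure. With any positive bandwidth sequence tending to zero, however fast, the convoluted SVM recovers the support above a sharp penalty threshold, and the uniform kernel minimizes that threshold. The results cover correlated Gaussian and independent sub-Gaussian noise variables.

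## 1 Introduction

Many classification problems have far more predictors than observations, few useful predictors, and classes of unequal size. The $\ell_1$-penalized SVM (Zhu et al., 2003) is a standard tool for them, but its loss is not differentiable. Chen, Qiao and Zhu (2025) convolve the loss with a kernel of bandwidth $h$ to obtain a fast decentralized algorithm, called deCSVM. They use the pooled unsmoothed SVM as their benchmark. They treat the difference between the smoothed population parameter $\beta_h^*$ and the unsmoothed one $\beta^*$ as a bias to be kept small.

Their theory requires a sufficiently large penalty constant and, in their Assumption (A3), a nonzero slope in $\beta^*$. The second requirement can fail for two distinct Gaussian classes in the ratio 2:1. Without these requirements, it is unclear which estimator should be the benchmark. We therefore ask: *If the analyst does not smooth the hinge loss, does it stay unsmoothed, and does $h=0$ select the same variables as $h\to0$?*

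Both answers can be negative. With $N$ observations and $p\gg N$ predictors, our contributions are as follows.

- *Implicit convolution.* Below a critical penalty $\lambda$, the unsmoothed estimator converges to $\beta_h^*/(1+h)$ for the uniform kernel, where $h$ solves
$$E\{L_h'(Yx^T\beta_h^*)^2\}=\frac{N\lambda^2}{2\log(p/N)}.$$
It selects $N\{\Pr(|Yx^T\beta_h^*-1|<h)+o_p(1)\}$ variables. For penalties too small for this equation to be solvable, the same family of losses continues to the squared hinge loss. The limits hold uniformly along the path.
- *All-or-nothing selection.* When imbalance forces the slope of $\beta^*$ to vanish, every solution on the path has either no variables or a number proportional to $N$. Changing to SCAD, MCP or best subset selection does not produce a small nonempty model either.
- *A statistical reason to smooth.* In the same setting, every positive bandwidth sequence tending to zero gives exact support recovery. For Gaussian classes and $p$ a power of $N$, the error in the estimated direction falls from at least order $(\log N)^{-1/2}$ to at most order $(\log N/N)^{1/2}$.

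### 1.1 Related Works

Error bounds and selection results for penalized SVMs appear in Peng et al. (2016) and Zhang et al. (2016). Wang et al. (2022) and Chen et al. (2025) treat the convoluted loss. Rifkin et al. (1999) showed that the SVM can have zero slope, and Koo et al. (2008) gave a condition that excludes this. In fixed dimension, Chang et al. (2026) show that severe imbalance can destroy slope consistency of the SVM but not of quasi-likelihood estimators. The degeneracy itself is thus known. To our knowledge, the resulting jump in the high-dimensional path and its removal by a vanishing bandwidth are new. Our limit criterion (2) sees the minority class only through its mean, as in Owen (2007).

The idea that overfitting replaces a loss by its Moreau envelope is also known. Shamir (2022) connects maximum-margin classifiers with the squared hinge loss. Zhou et al. (2022) develop a general Moreau envelope theory of generalization for Gaussian predictors, in which the Huberized hinge loss appears. The closest $\ell_1$ result is by Stojanovic et al. (2022). They obtain the exact prediction error, of order $\{\log(p/N)\}^{-1/2}$, at the hard-margin end of the path. They assume isotropic Gaussian predictors and leave correlated and non-Gaussian designs open. Their error formula is finer than our limit at that endpoint. Our results cover the entire path, allow both kinds of design, and determine the number of selected variables.

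### 1.2 Paper Organization and Notations

Section 2 defines the estimators and their population limits. Section 3 states the theorems, Section 4 specializes them to Gaussian classes, and Section 5 concludes. All proofs are in the Supplementary Material.

We write $|\cdot|_q$ for vector norms, $\|a\|=(Ea^2)^{1/2}$, $P_N$ for the sample average, and $\|a\|_N=(P_Na^2)^{1/2}$. Generic positive constants are $c$ and $C$. The first entry of a coefficient vector $\beta$ is its intercept, and the remaining part $\beta_{-1}$ is its *slope*. The number of nonzero entries of $\beta_{-1}$ is $k(\beta)$, and $\mathbf e=(1,0,\ldots,0)^T$.

## 2 Methodology

### 2.1 Model Setup

We observe $N$ independent copies of $(x,Y)$, where $x=(1,X_2,\ldots,X_p)^T$ and $Y\in\{1,-1\}$. The class probabilities satisfy $\pi_+\ge\pi_->0$. For a fixed $s\ge2$, the variables $X_2,\ldots,X_s$ are the signal variables, and the others are noise.

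Throughout, the law of $(Y,X_2,\ldots,X_s)$ does not depend on $N$. In each class, the signal variables have an everywhere positive density and sub-exponential tails, and the class means $\mu_\pm$ differ. Write $Yx=(z,g)$ and $\beta=(b,w)$, where $z,b\in\mathbb R^s$.

The kernel $K$ is a symmetric density with finite variance that is bounded away from zero on some interval. Let $L_0(u)=(1-u)_+$ and $L_h=L_0*K_h$, where $K_h(u)=K(u/h)/h$. For $h\ge0$, let $\mathcal B(h,\lambda)$ be the set of minimizers of
$$P_NL_h(Yx^T\beta)+\lambda|\beta_{-1}|_1. \tag{1}$$
This is the pooled problem of Chen et al. (2025), with no ridge term and an unpenalized intercept.

### 2.2 Two Phases

Let $b_0$ minimize $E(1-z^Tb)_+$, with minimum $R^*$. Among vectors with zero slope, $\mathbf e$ has the least risk. The smallest directional derivative of the risk at $\mathbf e$ is
$$\Delta=\min_{|\theta|_2=1}EJ(Y,z^T\theta),\qquad J(1,d)=(-d)_+,\quad J(-1,d)=-d.$$
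We call the model *regular* if $\Delta<0$ and *degenerate* if $\Delta>0$.

In the degenerate phase we magnify the problem around $\mathbf e$. For a distribution function $F$, put $\psi_F(x)=\int_{-\infty}^xF(y)\,dy$ and define
$$\theta_F=\arg\min_\theta E\{I(Y=1)\psi_F(-z^T\theta)-I(Y=-1)z^T\theta\}, \tag{2}$$
$$\alpha_F=I(Y=-1)+I(Y=1)F(-z^T\theta_F).$$
We write $(\theta_K,\alpha_K)$ when $F$ is the distribution function $F_K$ of the kernel, and $(\theta_0,\alpha_0)$ when $F$ is uniform on $[0,1]$. In the regular phase, set $\alpha_0=I(z^Tb_0<1)$ instead. In both phases, let
$$\nu_0=\|\alpha_0\|,\qquad \kappa_0=\Pr(0<\alpha_0<1),\qquad a_0=\alpha_0/\nu_0.$$

### 2.3 The Implicit Smoothing Path

For $0<\tau\le\infty$, let $H_\tau(x)=\int_0^x\min(y_+,\tau)\,dy$, and let $b_\tau$ minimize $EH_\tau(1-z^Tb)$. Define
$$r_\tau=\min\{(1-z^Tb_\tau)_+,\tau\},\qquad a_\tau=r_\tau/\|r_\tau\|,$$
$$\nu_\tau=\|r_\tau\|/\tau,\qquad \kappa_\tau=\Pr(0<1-z^Tb_\tau<\tau).$$

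For the uniform kernel on $[-1,1]$ and $\tau=2h/(1+h)$, direct differentiation gives
$$-L_h'(u)=\tau^{-1}H_\tau'\{1-u/(1+h)\}.$$
Hence, for $\tau<2$ and the noise variables of Section 3,
$$(b_\tau,0)=\frac{\beta_h^*}{1+h},\qquad \nu_\tau^2=E\{L_h'(Yx^T\beta_h^*)^2\},\qquad \kappa_\tau=\Pr(|Yx^T\beta_h^*-1|<h),$$
where $\beta_h^*$ minimizes $EL_h(Yx^T\beta)$. The endpoint $\tau=\infty$ is the squared hinge loss.

**Lemma 2.1 (Population Path).** *Suppose $\Delta\ne0$.*

*(i) The vectors $b_\tau$, $0\le\tau\le\infty$, exist and are unique. So are $\theta_0$ and $\theta_K$ in the degenerate phase. All have nonzero slope, except that $b_0=\mathbf e$ in the degenerate phase. In the regular phase, $\nu_0^2=R^*$.*

*(ii) The quantities $b_\tau,\nu_\tau,\kappa_\tau$ are continuous on $[0,\infty]$, and $\nu_\tau$ decreases strictly to zero. In the degenerate phase, $(b_\tau-\mathbf e)/\tau\to\theta_0$ as $\tau\to0$, and $\kappa_{\min}=\min_\tau\kappa_\tau>0$.*

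*(iii) We have $E(a_\tau z)=0$. If a random variable $a$ satisfies $0\le a\le1/\nu_\tau$, $E(az)=0$ and $\|a\|\le1$, then $Ea\le Ea_\tau$, with equality only if $a=a_\tau$. For $\tau=0$, the inequality does not require $\|a\|\le1$.*

## 3 Theoretical Properties

We add the following conditions to the setup of Section 2.1.

**(C1)** The noise vector $(X_{s+1},\ldots,X_p)$ is independent of $(Y,X_2,\ldots,X_s)$, and one of the following holds.

- (a) It is $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/C,C]$.
- (b) Its entries are independent draws from a fixed symmetric sub-Gaussian density with unit variance.

**(C2)** $p/N\to\infty$. In case (a), $\log p=o(N)$, and in case (b), $\log^5p=o(N)$.

**(C3)** $\Delta\ne0$.

Condition (C1) includes the block autoregressive design simulated by Chen et al. (2025). It also implies that $\beta^*=(b_0,0)$. Condition (C3) excludes only the boundary between the phases. Put
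$$t=\{2\log(p/N)\}^{1/2},\qquad \nu(\lambda)=N^{1/2}\lambda/t,$$
and let $\tau(\lambda)$ be the unique solution of $\nu_\tau=\min\{\nu(\lambda),\nu_0\}$.

Our first theorem describes the whole unsmoothed path.

**Theorem 1 (Implicit Convolution).** *Assume (C1)–(C3), and let $\bar\lambda\to0$.*

*(i) Uniformly over $0<\lambda\le\bar\lambda$ and $\hat\beta\in\mathcal B(0,\lambda)$,*
$$|\hat\beta-(b_{\tau(\lambda)},0)|_2=o_p(1).$$

*(ii) Uniformly over those solutions with $k(\hat\beta)\ge1$,*
$$k(\hat\beta)/N=\kappa_{\tau(\lambda)}+o_p(1).$$

*(iii) If $h\to0$, part (i) also holds for $\mathcal B(h,\lambda)$, over any range on which $\nu(\lambda)$ is bounded away from zero.*

The noise coefficients vanish in Euclidean norm, so their effect on a new observation is negligible. On the training sample, however, they add approximately $r_\tau$ to each margin. This shift is what smooths the loss. It also determines how large the penalty constant must be.

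**Corollary 1.** *Assume (C1) and (C2) in the regular phase. Let $h\ge0$ tend to zero and $\nu(\lambda)\to\nu\in(0,\infty)$. Then $\hat\beta\in\mathcal B(h,\lambda)$ is consistent for $\beta^*$ if and only if $\nu^2\ge R^*$.*

In the regular phase $\kappa_0=0$, and the limiting model size grows continuously as $\lambda$ decreases. In the degenerate phase it jumps.

**Theorem 2 (All or Nothing).** *Assume (C1) and (C2) in the degenerate phase. There are constants $c_1,c_2>0$ such that, for each $\epsilon>0$, the following hold with probability tending to one, simultaneously for all $\lambda>0$ and all $\hat\beta=(\hat b,\hat w)\in\mathcal B(0,\lambda)$.*

*(i) Either $k(\hat\beta)=0$ or $k(\hat\beta)\ge(\kappa_{\min}-\epsilon)N$. Moreover, $\hat\beta=\mathbf e$ if $\nu(\lambda)\ge\nu_0+\epsilon$, and $k(\hat\beta)\ge1$ if $\nu(\lambda)\le\nu_0-\epsilon$.*

*(ii) $|\hat w|_2\ge c_1|\hat b_{-1}|_2\{\log(p/N)\}^{-1/2}$.*

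*(iii) Every $\beta\ne\mathbf e$ with $k(\beta)\le c_2N/\log(p/N)$ has larger empirical hinge loss than $\mathbf e$. No such $\beta$ is a local minimizer under any slope penalty that is nondecreasing in each $|\beta_j|$.*

By Theorem 1(ii), the first nonempty models have $\{\kappa_0+o_p(1)\}N$ variables. By Theorem 2(ii), every nonzero fitted slope makes an angle of at least order $\{\log(p/N)\}^{-1/2}$ with the signal space. Both statements are uniform in $\lambda$, so no tuning rule avoids them.

The next theorem shows that explicit smoothing does avoid them. Let $\sigma_K=\|\alpha_K\|$ in the degenerate phase and $\sigma_K=(R^*)^{1/2}$ in the regular phase.

**Theorem 3 (Support Recovery).** *Assume (C1)–(C3). Let $h>0$ and $\lambda>0$ tend to zero. Suppose all $s-1$ slope entries of $\theta_K$ (degenerate phase) or $b_0$ (regular phase) are nonzero.*

*(i) If $\liminf\lambda\{N/(2\log p)\}^{1/2}>\sigma_K$, then with probability tending to one every $\hat\beta\in\mathcal B(h,\lambda)$ selects exactly $X_2,\ldots,X_s$. If the limit superior is below $\sigma_K$, then with probability tending to one every solution selects a noise variable.*

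*(ii) In the degenerate phase and the first case of (i),*
$$\hat b=\mathbf e+h\{\theta_K+O_p(\lambda+h^2)\}.$$

*(iii) In the degenerate phase, $\sigma_K\ge\nu_0$, with equality if and only if $K$ is uniform.*

No lower bound on $h$ is needed. With the tuning $h^2\asymp\lambda\asymp(\log p/N)^{1/2}$ of Chen et al. (2025), the selected coefficients are much larger than $\lambda$. Their final soft-thresholding step therefore returns the exact support at any node whose iterate is within $\lambda$ of such a solution in maximum norm. In the degenerate phase the slope is of order $h$, so the intercept should be refitted before classifying.

## 4 An Example

Suppose the signal variables are $N(\mu_\pm,\Sigma_0)$ in the two classes, with Mahalanobis distance $d_0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 4.1 (Gaussian Classes).** *The model is degenerate if and only if $\pi_-<\pi_+$ and*
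$$d_0<(\pi_+/\pi_-)\,\phi\{\Phi^{-1}(\pi_-/\pi_+)\}.$$
*All nonzero slopes in Lemma 2.1 are multiples of the Bayes direction $\Sigma_0^{-1}(\mu_+-\mu_-)$.*

Thus Theorem 3 recovers the support and direction of the Bayes rule. For a class ratio of 2:1, the degenerate phase is $d_0<0.798$. For 10:1 it is $d_0<1.755$.

Take the ratio 2:1 and $d_0=2\Phi(1)-1\approx0.683$. Let $T$ be the Bayes score, standardized in the majority class. On that class, consider the weight $\min\{(1-T)_+/2,1\}$. It has mean $1/2$, and by Stein's identity its covariance with $T$ is $-d_0/2$. These are the first-order conditions of (2), so this weight is $\alpha_0$. Hence
$$\kappa_0=\tfrac23\{2\Phi(1)-1\}\approx0.455.$$
The unsmoothed path jumps from no variables to about $0.455N$ variables, while the suitably penalized convoluted SVM selects exactly the relevant ones.

## 5 Conclusion

An unsmoothed sparse SVM with a small penalty smooths its own loss, and it uses a number of false variables proportional to $N$ to do so. In the degenerate phase it has no other way to fit a nonzero slope. Explicit convolution supplies the smoothing without false selections, so its role is statistical as well as computational.

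Our results concern the unweighted loss and a fixed number of continuous signal variables. The path limits are first order and are approached only at a logarithmic rate in $p/N$. Natural extensions include growing $s$, discrete predictors such as genotypes, and the boundary case $\Delta=0$.

## Supplementary Material

### A Proofs of Lemmas 2.1 and 4.1

The vector $z$ has a positive density on each hyperplane $\{z_1=\pm1\}$. We use two consequences. A linear function vanishing on an open subset of one hyperplane is zero. An affine function vanishing on open subsets of both is zero.

**Proof of Lemma 2.1.** (i) Since $E(-z^T\theta)_+>0$ for $\theta\neq0$, the criteria for $b_\tau$ are coercive. Since $\psi_F(x)-x_+$ is bounded, criterion (2) is coercive when $\Delta>0$.

For $\tau>0$, the first-order conditions are $E(r_\tau z)=0$ and $E(\alpha_Fz)=0$. A zero slope would make the weight constant in each class and not identically zero. This would force $\mu_+=\mu_-$. So the slopes are nonzero, and the loss is locally strictly convex at the fitted value for an open set of $z$. Two minimizers must give equal fitted values on that set, which proves uniqueness.

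If $\Delta>0$, then $\mathbf e$ is the unique hinge minimizer. If $\Delta<0$, every hinge minimizer $b_0$ has nonzero slope. The risk is differentiable there, so $E(\alpha_0z)=0$ and
$$R^*=E\{\alpha_0(1-z^Tb_0)\}=E\alpha_0=\nu_0^2.$$
Any other minimizer $b$ then satisfies $(1-z^Tb)_+=\alpha_0(1-z^Tb)$ almost surely. By continuity, $z^Tb=1$ on
$$\mathcal H=\{z:z_1=\pm1,\ z^Tb_0=1\}.$$
This set spans $\mathbb R^s$, so $b=b_0$.

(ii) Pointwise convergence of convex functions implies convergence of their minimizers when the limit has a unique minimizer. This gives continuity of $b_\tau$, using $H_\tau(x)/\tau\to x_+$ at zero.

In the degenerate phase, substitute $b=\mathbf e+\tau\theta$, subtract the value at $\theta=0$, and divide by $\tau^2$. The criterion converges to (2) with $\psi_F=H_1$. Thus $(b_\tau-\mathbf e)/\tau\to\theta_0$.

Linear forms with nonzero slope have no atoms. Dominated convergence therefore gives $\alpha_\tau:=r_\tau/\tau\to\alpha_0$ in $L^2$ as $\tau\to0$, and the continuity of $\nu_\tau$ and $\kappa_\tau$. In the degenerate phase every $\kappa_\tau$ is positive, so $\kappa_{\min}>0$.

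Let $\mathcal A$ be the class of random variables with $0\le\alpha\le1$ and $E(\alpha z)=0$. For $0<\tau<\infty$ and $\alpha\in\mathcal A$, pointwise maximization gives
$$E\alpha-\tfrac\tau2\|\alpha\|^2=E\{\alpha(1-z^Tb_\tau)-\tfrac\tau2\alpha^2\}\le E\alpha_\tau-\tfrac\tau2\nu_\tau^2, \tag{3}$$
with equality only at $\alpha_\tau$. If $\alpha_\tau=\alpha_{\tau'}$, then $(1-z^Tb_\tau)/\tau$ and $(1-z^Tb_{\tau'})/\tau'$ agree on open subsets of both hyperplanes, so $\tau=\tau'$. For $\tau<\tau'$, adding the two resulting strict inequalities (3) gives $\nu_\tau>\nu_{\tau'}$.

(iii) For $\tau>0$, the value $a_\tau$ uniquely maximizes $a(1-z^Tb_\tau)-\|r_\tau\|a^2/2$ over $0\le a\le1/\nu_\tau$. Taking expectations proves the claim.

Letting $\tau\to0$ in (3) gives $E\alpha\le E\alpha_0$ on $\mathcal A$. If equality holds, (3) gives $\|\alpha\|\ge\nu_\tau$ for all $\tau>0$, hence $\|\alpha\|\ge\nu_0$. Applying this to $(\alpha+\alpha_0)/2$ shows that $\|\alpha\|>\nu_0$ unless $\alpha=\alpha_0$. ∎

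**Proof of Lemma 4.1.** The directional derivatives along $\pm\mathbf e$ are $\pi_-$ and $\pi_+-\pi_-$. Scale any other direction so that $\theta_{-1}^T\Sigma_0\theta_{-1}=1$, and put $m=\theta_1+\theta_{-1}^T\mu_+$. With $\xi\sim N(0,1)$, the derivative is
$$\pi_+E(\xi-m)_++\pi_-m-\pi_-\theta_{-1}^T(\mu_+-\mu_-).$$
When $\pi_-<\pi_+$, its minimum is $\pi_+\phi\{\Phi^{-1}(\pi_-/\pi_+)\}-\pi_-d_0$.

The signal vector is an affine function of the Bayes score plus a centered vector independent of the score and of $Y$. By Jensen's inequality, dropping the second term does not increase any of our convex criteria. Uniqueness gives the last claim. ∎

### B Three Lemmas on the Design

Let $G$ have rows $g_i^T$. By symmetry, $g$ has the law in (C1) and is independent of $z$. Set $\Sigma=I$ in case (b), and define
$$\rho(w)=t|w|_1/N^{1/2},\qquad \sigma_w=(w^T\Sigma w)^{1/2}.$$
Let $\gamma\sim N(0,\Sigma)$ and $\xi\sim N(0,I_N)$ be independent. We use four facts.

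**(F1)** *Gordon's inequality* (Gordon, 1988; Thrampoulidis et al., 2015, Theorem 3). Let $G$ be Gaussian. Let $V$ be a min–max of $a^TGw+\psi$ over compact sets, where one player chooses $a$, the other chooses $w$, and $\psi$ is continuous. Define $V'$ by replacing $a^TGw$ with $|a|_2\gamma^Tw+\sigma_w\xi^Ta$. Then $\Pr(V<x)\le2\Pr(V'\le x)$. The player choosing $w$ may also control a variable $v$ absent from the bilinear term: append $\epsilon v$ to $w$ and let $\epsilon\to0$.

**(F2)** The number of $j$ with $\gamma_j>x$ has variance at most $C$ times its mean. This follows from the Hermite expansion, because every entrywise power of $\Sigma$ has operator norm at most that of $\Sigma$.

**(F3)** In case (b), let $G_0$ be distributed as a column of $G$. If $|a|_2=1$, $x\to\infty$ and $x|a|_\infty\to0$, then $\log\Pr(G_0^Ta>x)\sim-x^2/2$. This is the Gärtner–Ellis theorem, since $x^{-2}\log E\exp(\theta xG_0^Ta)\to\theta^2/2$.

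**(F4)** For all $w$, we have $|\gamma^Tw|\le N^{1/2}\{\rho(w)+\delta_N|w|_2\}$, where $\delta_N^2=N^{-1}\sum_j(|\gamma_j|-t)_+^2$. Moreover, $E\delta_N^2\le4p\phi(t)/(Nt^3)\to0$.

The first lemma controls dual solutions. Its second case uses a VC argument familiar from the study of random polytopes (Guédon et al., 2022).

**Lemma B.1.** *Uniformly over $a\in\mathbb R^N$ with $|G^Ta|_\infty\le tN^{1/2}$, we can write $a=a'+a''$ with $\|a'\|_N\le1+o_p(1)$ and $P_N(|a''||z|_2)=o_p(1)$.*

*Proof.* In case (a), apply (F1), minimizing over $|a|_2=1$ and maximizing over $|w|_1\le1$, $|w|_\infty\le1/N$. The value $V'$ is at least the average of the $N$ largest $|\gamma_j|$, minus $C|\xi|_2/N^{1/2}$. By (F2), more than $N$ entries exceed $(1-\epsilon)t$ with probability tending to one. Hence $|G^Ta|_\infty\ge\{1-o_p(1)\}t|a|_2$ for all $a$, and we take $a''=0$.

In case (b), the columns are independent and halfspaces have VC dimension $N+1$. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability tending to one every halfspace containing no column has probability at most $C(N/p)\log(p/N)$. Thus every $a$ under consideration satisfies
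$$\Pr(G_0^Ta>tN^{1/2})\le Ct^2e^{-t^2/2}. \tag{4}$$
The Paley–Zygmund inequality gives $\Pr(G_0^Ta>|a|_2/2)\ge c$ for $a\ne0$, so $\|a\|_N\le2t$.

Let $a'$ keep the entries with $|a_i|\le N^{1/2}/t^2$. By symmetry, the left side of (4) is at least $\Pr(G_0^Ta'>tN^{1/2})/2$. By (F3), this excludes $\|a'\|_N\ge1+\epsilon$. Finally,
$$P_N(|a''||z|_2)\le4t^4N^{-1/2}\max_i|z_i|_2=o_p(1).\qquad∎$$

The second lemma controls the fitted noise. Its Gaussian step is an $\ell_1$ version of the Wasserstein bound of Montanari and Zhou (2022) and is closely related to Zhou et al. (2022). The extension uses the Lindeberg method (Chatterjee, 2006).

For $f\in C_c^\infty(\mathbb R^{s+1})$ and $\zeta$ independent of $z$, put
$$\Psi_f(\zeta,\rho)=\sup_{\|r\|\le\rho}Ef(z,\zeta+r),$$
where $r$ may be coupled arbitrarily with $(z,\zeta)$. This is nondecreasing in $\rho$. It is Lipschitz in $\rho$, and in the law of $\zeta$ under the $W_1$ distance, with constant $L_f=\mathrm{Lip}(f)$.

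**Lemma B.2.** *Fix $f$ and $M$, and let $\mathcal W=\{w:|w|_2\le M,\ \rho(w)\le M\}$. With probability tending to one, $\sup_{\mathcal W}\|Gw\|_N\le C_M$. Moreover, $\sup_{\mathcal W}D(w)\le o_p(1)$, where*
$$D(w)=P_Nf(z,g^Tw)-\Psi_f\{g^Tw,\rho(w)\}.$$

*Proof.* By the matrix deviation inequality (Liaw et al., 2017), with probability at least $1-e^{-N}$,
$$\sup_{\mathcal W}\big||Gw|_2-N^{1/2}\sigma_w\big|\le C\Big(E\sup_{\mathcal W}\gamma^Tw+MN^{1/2}\Big).$$
Together with (F4), this proves the first claim.

*Step 1: Gaussian columns.* We prove a stronger statement, in which $g^Tw$ is replaced by $\omega+g^Tw$. Here the offsets $\omega_i$ are i.i.d., independent of everything else, and have bounded second moment. All bounds will be uniform in their law.

Condition on $(z_i,\omega_i)$. Let $T_R$ be the compact set of $(w,v)$ with $w\in\mathcal W$, $|v|_2\le R$ and
$$P_Nf(z,\omega+v)\ge\Psi_f\{\omega+g^Tw,\rho(w)\}+\epsilon.$$
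The empirical law of $(z_i,\omega_i+\sigma_w\xi_i)$ is within $o_p(1)$ of its population law in $W_1$, uniformly in $w$. Couple these laws and carry along $r_i=v_i-\sigma_w\xi_i$. This gives
$$P_Nf(z,\omega+v)\le\Psi_f(\omega+g^Tw,\|r\|_N)+o_p(1).$$
So, with probability tending to one, $\|v-\sigma_w\xi\|_N\ge\rho(w)+\epsilon/(2L_f)$ on every $T_R$.

Apply (F1) to $V=\min_{T_R}\max_{|a|_2=1}a^T(Gw-v)$. By (F4),
$$V'=\min_{T_R}\{\gamma^Tw+|\sigma_w\xi-v|_2\}\ge N^{1/2}\{\epsilon/(2L_f)-o_p(1)\},$$
uniformly in $R$. Letting $R\to\infty$, the probability that $(w,Gw)$ belongs to some $T_R$ tends to zero. This proves the stronger statement, and hence case (a).

*Step 2: discretization in case (b).* Round the entries of $w$ independently and without bias to neighboring points of $N^{-1/2}\mathbb Z$, obtaining $\tilde w$. The total variance is at most $N^{-1/2}|w|_1\le M/t$, and $E|\tilde w|_1=|w|_1$.

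With probability tending to one, every column of $G$ has $\|\cdot\|_N\le2$. On that event, some rounding makes $|\tilde w-w|_2$, $|\rho(\tilde w)-\rho(w)|$ and $\|G(\tilde w-w)\|_N$ all $o(1)$, uniformly in $w$. After enlarging $M$, it therefore suffices to treat grid points. There are at most $(2p+1)^{MN/t}$ of them.

Put $\ell=\log p$ and $\eta=(N\ell^3)^{-1/4}$. Split a grid point as $w=w'+w''$, where the *head* $w'$ holds the entries larger than $\eta$ in absolute value. The number of possible heads is $\exp\{O(\ell/\eta^2)\}=e^{o(N)}$.

Fix a head, and let $X$ be the maximum of $D$ over grid points with that head. Changing one observation changes $X$ by at most $C/N$. By the bounded differences inequality and a union bound, it remains to prove $EX\le o(1)$ uniformly in the head.

*Step 3: replacement.* Over the same grid points, define
$$\Gamma=(N\ell)^{-1}\log\sum_w\exp\{N\ell D(w)\}=X+O(1/t).$$
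Let $\langle\cdot\rangle$ denote averaging with weights proportional to these summands. For $j$ outside the support of the head, differentiation and Hölder's inequality give
$$|\partial^3\Gamma/\partial g_{ij}^3|\le C\ell^2N^{-1}\langle|w_j|^3\rangle.$$
Since $\ell\eta\to0$, changing $g_{ij}$ by $x$ multiplies each normalized weight by a factor between $e^{-2|x|}$ and $e^{2|x|}$.

Replace each such $g_{ij}$ by a standard normal variable, independently with probability $q$, keeping the numbers $\Psi_f$ fixed. The derivative $dE\Gamma/dq$ is the sum over $(i,j)$ of the expected effect of switching that entry. Expand each effect around $g_{ij}=0$. The terms up to second order cancel. The weight comparison and sub-Gaussian tails bound the remainder by $C\ell^2N^{-1}E\langle|w_j|^3\rangle$, evaluated at the interpolated matrix. Therefore
$$|dE\Gamma/dq|\le C\ell^2\eta M^2\to0.$$

At $q=1$, apply Step 1 to $w''$ with $\omega=g^Tw'$. We have $\rho(w'')\le\rho(w)$, and the central limit theorem in $W_1$ puts $g^Tw''$ within $C\eta$ of $N(0,|w''|_2^2)$. Since $X$ is bounded, $EX\le o(1)$ at $q=1$, and hence at $q=0$. ∎

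For an unsmoothed solution, put $u_i=1-Y_ix_i^T\hat\beta$. The optimality conditions give weights $\alpha_i\in[0,1]$, equal to 1 if $u_i>0$ and to 0 if $u_i<0$, such that
$$P_N(\alpha Y)=0,\qquad P_N(\alpha YX_j)\in\lambda\,\partial|\hat\beta_j|\quad(j\ge2). \tag{5}$$
For $h>0$, (5) holds with $\alpha_i=F_K(u_i/h)$. Let $\mathcal M=\{i:u_i=0\}$.

**Lemma B.3.** *Almost surely, for all $\lambda>0$ and all $\hat\beta\in\mathcal B(0,\lambda)$ with $k(\hat\beta)\ge1$, we have $|\mathcal M|\le k(\hat\beta)+1$ and $|\mathrm{supp}(\hat w)|\le|\mathcal M|+1$.*

*Proof.* On $\mathcal M$, a nontrivial combination of the selected columns lies in the span of the label vector and the constant vector. Given the labels, these columns have a joint density. This event has probability zero if $|\mathcal M|\ge k(\hat\beta)+2$.

Let $A=\mathrm{supp}(\hat w)$. By (5), the sign vector of $\hat w_A$ lies in the span of the vectors $g_{iA}$, $i\in\mathcal M$, and $\sum_{u_i>0}g_{iA}$. For fixed index sets, these are independent vectors with densities, omitting the last if the sum is empty. Their span almost surely misses a fixed sign vector if $|A|>|\mathcal M|+1$. There are finitely many index sets and signs. ∎

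### C Proofs of Theorems 1 and 2 and Corollary 1

**Reduction to sequences.** Suppose one of the uniform assertions fails with nonvanishing probability. Pass to a subsequence along which the following hold almost surely: Lemmas B.1 and B.3, Lemma B.2 for all integers $M$ and a countable uniformly dense set of $f$, and $W_2$ convergence of the empirical law of $z$. Choose such an outcome on which the assertion fails infinitely often. It suffices to analyze deterministic sequences on this outcome, passing to further subsequences freely.

On this outcome we have the following property.

**(L)** *Suppose $|w|_2\to\sigma$ and $\rho(w)\to\rho$, both finite. Along a subsequence, the empirical law of $(z_i,g_i^Tw)$ converges in $W_1$ to the law of $(z,\zeta+r)$. Here $\zeta$ is centered and independent of $z$, $E|\zeta|\ge c\sigma$, and $\|r\|\le\rho$.*

To see this, let $\zeta$ be a limit in law of $g^Tw$. Sub-Gaussianity gives its stated moments. The laws of $(z,\zeta+r)$ with $\|r\|\le\rho$ form a convex, weakly compact set. By Lemma B.2, no test function separates an empirical limit from this set, so the limit belongs to it. Bounded second moments give convergence in $W_1$.

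Now take a sequence of penalties and solutions with $\nu(\lambda)\to\nu\in[0,\infty]$. Then $m=\min\{\nu(\lambda),\nu_0\}\to\nu_\tau$ for a unique $\tau\in[0,\infty]$, and $\tau(\lambda)\to\tau$. In Steps 1–4 we assume $\lambda\to0$ and $h/m\to0$.

**Step 1: the dual limit.** By (5), $P_N\{\alpha(1-u)\}=\lambda|\hat\beta_{-1}|_1\ge m\rho(\hat w)$. Also $\alpha_iu_i\ge(u_i)_+-Ch$. With $a_i=\alpha_i/m$, this gives
$$P_Nu_+/m+\rho(\hat w)\le P_Na+o(1). \tag{6}$$

If $\nu\le\nu_0$, apply Lemma B.1 to $\alpha/\nu(\lambda)$. If $\nu>\nu_0$, the $a_i$ are bounded. In either case, the empirical law of $(z_i,a_i)$ has a limit $(z,a)$ with
$$0\le a\le1/\nu_\tau,\qquad P_Na\to Ea,\qquad E(az)=0.$$
The last equality uses (5) and $\lambda/m\to0$. When $\nu\le\nu_0$, we also have $\|a\|\le1$. Lemma 2.1(iii) yields $Ea\le Ea_\tau$.

**Step 2: boundedness.** By (6), $\rho(\hat w)$ and $P_Nu_+$ are bounded. Suppose $|\hat b|_2+|\hat w|_2\to\infty$. Divide $\hat\beta$ by this quantity and apply (L). We obtain $E(-z^Tb-\zeta)_+=0$ with $|b|_2+\sigma=1$. Jensen's inequality forces $b=0$, and centering then forces $\zeta=0$. This contradicts $E|\zeta|\ge c\sigma$.

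**Step 3: the primal limit.** Let $\hat b\to b$, apply (L) to $\hat w$, and put $u=1-z^Tb-\zeta-r$. Since $E(a_\tau z)=0$ and $E(a_\tau\zeta)=0$,
$$\frac{Eu_+}{\nu_\tau}+\rho\le Ea\le Ea_\tau=E(a_\tau u)+E(a_\tau r)\le\frac{Eu_+}{\nu_\tau}+\rho.$$
If $\nu_\tau=0$, then (6) gives $Eu_+=0$, and the ratio is read as zero.

Every inequality is therefore an equality. It follows that $r=\rho a_\tau$, that $u\ge0$ where $a_\tau>0$, and that $u\le0$ where $a_\tau<1/\nu_\tau$. If $\nu\le\nu_0$, it also follows that $a=a_\tau$.

Suppose first that $\kappa_\tau>0$. On the event $\{0<a_\tau<1/\nu_\tau\}$, which is determined by $z$, we have $u=0$. So $\zeta$ is a function of $z$ on this event. Independence and centering force $\zeta=0$. There are two cases.

- If $\tau>0$, then $1-z^Tb=\rho(1-z^Tb_\tau)/\|r_\tau\|$ on open subsets of both hyperplanes. Hence $\rho=\|r_\tau\|$, $b=b_\tau$ and $r=r_\tau$.
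- If $\tau=0$, the model is degenerate. Since $u\ge0$ throughout the minority class, $b$ has zero slope. Then $1-b_1=\rho a_0$ on a set where $a_0$ is nonconstant. Hence $\rho=0$ and $b=\mathbf e$.

The remaining case is $\tau=0$ in the regular phase. Approach a point $z\in\mathcal H$ from both sides. Independence gives
$$\operatorname{ess\,sup}\zeta+\rho/\nu_0\le1-z^Tb\le\operatorname{ess\,inf}\zeta.$$
Thus $\zeta=0$, $\rho=0$ and $b=b_0$.

In all cases $\zeta=0$, so $|\hat w|_2\to0$. This proves Theorem 1(i) and (iii).

**Step 4: counting.** From now on let $h=0$. By Lemma B.3, Theorem 1(ii) follows once $|\mathcal M|/N\to\kappa_\tau$.

An observation with $0<\alpha_i<1$ belongs to $\mathcal M$. If $\nu\le\nu_0$, the identity $a=a_\tau$ and the portmanteau theorem give $\liminf|\mathcal M|/N\ge\kappa_\tau$. For every $\nu$, the same theorem gives $\limsup|\mathcal M|/N\le\Pr(u=0)$. By Step 3, this probability equals $\kappa_\tau$ when $\tau>0$. It is zero when $\tau=0$ in the regular phase. Only the degenerate phase with $\nu\ge\nu_0$ remains.

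**Step 5: magnification at the empty model.** Suppose the model is degenerate, $\nu\ge\nu_0$ and $\hat\beta\ne\mathbf e$. We do not initially assume $\lambda\to0$. Put $d_i=z_i^T(\hat b-\mathbf e)+g_i^T\hat w$. Compare the objective at $\hat\beta$ and $\mathbf e$, using $(2-d)_+\ge2-d$, to obtain
$$P_NJ(Y,d)+\nu(\lambda)\rho(\hat w)\le0. \tag{7}$$

This inequality is positively homogeneous. Divide by $|\hat b-\mathbf e|_2+|\hat w|_2+\rho(\hat w)$ and apply (L). The limit is $d=z^T\delta+\zeta+r$, with $|\delta|_2+\sigma+\rho=1$.

Let $\nu'=\min(\nu,\nu_0+1)$. Since $J(Y,d)\ge-\alpha_0d$,
$$\nu'\rho\le-EJ(Y,d)\le E(\alpha_0d)=E(\alpha_0r)\le\nu_0\rho.$$
Again equality holds throughout. Hence $r=\rho a_0$, and $d=0$ where $0<\alpha_0<1$. As in Step 3, this gives $\zeta=0$ and $\delta=\rho\theta_0/\nu_0$. The normalization forces $\rho>0$, and therefore $\nu=\nu_0$.

In particular, $\hat\beta=\mathbf e$ eventually if $\nu>\nu_0$. If $\nu=\nu_0$, then
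$$d=(\rho/\nu_0)(z^T\theta_0+\alpha_0).$$
The limiting fraction of observations that belong both to $\mathcal M$ and to the majority class is at most $\Pr(Y=1,d=0)=\kappa_0$. The minority fraction tends to zero, because $u=2$ on that class by Step 3. With the lower bound from Step 4, this completes Theorem 1(ii).

Theorem 2(i) follows from Theorem 1, Lemma 2.1 and the conclusion just obtained for $\nu>\nu_0$.

**Step 6: the rest of Theorem 2.** Part (ii) is trivial when $k(\hat\beta)=0$. Otherwise, Lemma B.3 gives
$$|\hat w|_2\ge|\hat w|_1/(N+1)^{1/2}\ge\rho(\hat w)/(2t).$$
By Steps 3 and 5, $\rho(\hat w)/|\hat b_{-1}|_2$ tends to $\|r_\tau\|/|b_{\tau,-1}|_2$ if $\tau>0$, and to $\nu_0/|\theta_{0,-1}|_2$ if $\tau=0$. By Lemma 2.1, these limits form a positive continuous function on $[0,\infty]$. This proves (ii).

For (iii), suppose a sequence $\beta\ne\mathbf e$ satisfies the sparsity bound and has empirical hinge loss at most that of $\mathbf e$. Then $P_NJ(Y,d)\le0$, as in (7). Rescale $\beta-\mathbf e$ so that $|b-\mathbf e|_2+|w|_2=1$. Sparsity gives $\rho(w)\le(2c_2)^{1/2}$. Since $J(Y,\cdot)$ is 1-Lipschitz, (L) yields
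$$EJ(Y,z^T\delta+\zeta)\le(2c_2)^{1/2},\qquad E|\zeta|\ge c(1-|\delta|_2).$$
The first expectation is at least $\Delta|\delta|_2$ by Jensen's inequality. It is also at least $\pi_+E|\zeta|/2-|\delta|_2E|z|_2$. The larger of these bounds exceeds a fixed positive constant, which is a contradiction for small $c_2$.

Finally, moving from such a sparse $\beta$ toward $\mathbf e$ strictly lowers the loss by convexity and does not raise the penalty. ∎

**Proof of Corollary 1.** By Theorem 1, it suffices to show that $b_\tau\ne b_0$ for $\tau>0$. The variable $U=z^Tb_0$ has a positive density, and $E\{UI(U<1)\}=0$. Hence $E\{UI(U<1-y)\}<0$ for all $y>0$. Integrating over $0<y<\tau$ gives
$$E[U\min\{(1-U)_+,\tau\}]<0.$$
So $b_0$ violates the first-order condition for $b_\tau$. ∎

### D Proof of Theorem 3

We use the primal–dual witness method (Wainwright, 2009). Let $\tilde b$ minimize (1) subject to $w=0$, and put $\tilde\alpha_i=F_K\{(1-z_i^T\tilde b)/h\}$. All minimizers of the restricted problem have the same weights, because each differentiable loss term is affine on the segment between two minimizers. The same is true of the full problem.

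In the regular phase, the restricted criterion converges pointwise in probability to the hinge risk. By convexity, every restricted minimizer converges to $b_0$.

In the degenerate phase, substitute $b=\mathbf e+h\theta$, divide by $h$, and subtract a constant. The criterion becomes
$$P_N\Big[I(Y=1)\psi_{F_K}(-z^T\theta)+I(Y=-1)\{\psi_{F_K}(2/h-z^T\theta)-\psi_{F_K}(2/h)\}\Big]+\lambda|\theta_{-1}|_1. \tag{8}$$
The summands are bounded by $C+|z^T\theta|$, uniformly in $h$. So (8) converges pointwise in probability to the criterion in (2), and $(\tilde b-\mathbf e)/h\to\theta_K$.

In both phases, all slope entries of $\tilde b$ are therefore nonzero with probability tending to one, and $\|\tilde\alpha\|_N\to\sigma_K$ in probability.

(i) The weights $\tilde\alpha$ are bounded and independent of $G$. A union bound, together with (F2) in case (a) and (F3) in case (b), gives
$$|G^T\tilde\alpha|_\infty/N=\{\sigma_K+o_p(1)\}(2\log p/N)^{1/2}.$$
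If this is below $\lambda$, then $(\tilde b,0)$ satisfies (5). Uniqueness of the weights then forces $w=0$ in every solution. If it is above $\lambda$, no vector with $w=0$ satisfies (5).

(ii) Chebyshev's inequality gives $1-F_K(2/h-y)\le Ch^2(1+y^2)$. So the gradient of the smooth part of (8) at $\theta_K$ is $O_p(N^{-1/2}+h^2)$.

Choose a bounded open set of majority-class values $z$ on which $-z^T\theta_K$ stays in a compact subset of an open interval where $K\ge c$. With probability tending to one, the observations in this set make (8) strongly convex on a fixed neighborhood of $\theta_K$, with a fixed modulus. Thus
$$|(\tilde b-\mathbf e)/h-\theta_K|_2=O_p(N^{-1/2}+h^2+\lambda),$$
and $N^{-1/2}=o(\lambda)$.

(iii) Both $\alpha_K$ and $\alpha_0$ belong to $\mathcal A$ and have mean $2\pi_-$. By the proof of Lemma 2.1(iii), $\sigma_K\ge\nu_0$, with equality exactly when $\alpha_K=\alpha_0$.

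If $\alpha_K=\alpha_0$, restrict this identity to a line in the majority hyperplane on which $z^T\theta_K$ varies. It shows that $F_K$ is an affine function clipped to $[0,1]$, so $K$ is uniform.

Conversely, suppose $K$ is uniform. On the majority class, an affine change of $-z^T\theta_K$ can be absorbed into $\theta$. Hence $\alpha_K$ has the same form as $\alpha_0$ and satisfies the same first-order condition $E(\alpha z)=0$. Uniqueness of $\theta_0$ gives $\alpha_K=\alpha_0$. ∎
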